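\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hb}{\widehat{\beta}}
\DeclareMathOperator*{\osc}{osc}

\title{De-biasing without Convexity: Coordinatewise Theory of Best Subset Selection in High-dimensional Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best subset selection is the benchmark for sparse regression, but little is known about its individual coefficients when weak signals are present and the model size $T$ exceeds the square root of the sample size $n$. In this paper, we prove a de-biasing expansion for sparse minimizers of a negative log likelihood plus an \emph{arbitrary} penalty. The penalty need not be convex, continuous or separable, and the sample is not split. The expansion holds in linear and logistic regression with $p$ Gaussian or independent sub-Gaussian predictors as soon as $n\gtrsim T\log p$. It implies that best subset selection estimates every coefficient at the optimal rate $\sqrt{\log(p)/n}$ with no condition on the minimum signal, provided the inverse covariance has bounded row sums; in the logistic case a small relative error is added. It also gives asymptotic normality at nearly linear sparsity. The proof rests on a geometric fact: for every penalty, the set of near minimizers has a Gaussian width comparable to the estimation error, whatever the dimension. Finally, we show that the support detection and root finding algorithm, run with a small step size, can stop at a point where these conclusions fail.
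\end{abstract}

\section{Introduction}

A generalized linear model (GLM) with canonical link assigns to the response $y$, given the predictors $x\in\R^p$, the density $\exp[y\eta-c(\eta)]$ with respect to a base measure, where $\eta=x^\top\beta^*$. Suppose that we observe $n$ independent copies $(x_i,y_i)$ and that $\beta^*$ has $K$ nonzero entries. The reference estimator in this situation is best subset selection,
\begin{equation}\label{bss}
\min_{\beta\in\R^p}\ \cL(\beta)+\lambda\|\beta\|_0\quad\text{subject to}\quad\|\beta\|_0\le T,
\qquad \cL(\beta)=\frac1n\sum_{i=1}^n\big[c(x_i^\top\beta)-y_ix_i^\top\beta\big],
\end{equation}
where $\lambda=0$ is allowed. It can be computed by mixed integer optimization \cite{BKM}, and it is the target of hard thresholding pursuit \cite{Foucart}, of support detection and root finding (SDAR) \cite{SDAR}, and of its GLM version GSDAR \cite{GSDAR}. Its $\ell_2$ error is of order $\sqrt{T\log(p)/n}$. Variable selection and inference need more, namely that each coefficient has an error of order $\sqrt{\log(p)/n}$.

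For SDAR such a bound was proved in \cite{SDAR} under mutual incoherence, which for a random design requires $n\gtrsim T^2\log p$. Huang et al.\ \cite{GSDAR} sought the same rate in GLMs. They obtained an $\ell_\infty$ error of order $L^{-1}\sqrt{\log(p)/n}$, assuming that $v^\top\nabla^2\cL\,v\ge L\|v\|_1\|v\|_\infty$ for all $2T$-sparse $v$. However, a vector with one entry $1$ and $2T-1$ entries $(2T-1)^{-1/2}$ shows that $L=O(T^{-1/2})$ whenever the sparse eigenvalues are bounded. The bound is then no smaller than the $\ell_2$ rate. Other results on $\ell_0$ methods, such as \cite{GZF,FAHTP}, reach the level $\sqrt{\log(p)/n}$ by showing that the true support is selected, which excludes weak signals. Recently, \cite{CLTZ} attained the optimal $\ell_\infty$ rate with $n\gtrsim K\log p$ in the linear model with i.i.d.\ design entries, using a different estimator that splits the sample.

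The same barrier appears in inference. The de-biasing method of \cite{ZZ,vdG} accepts any accurate sparse initial estimator, but it needs $n\gg(T\log p)^2$. For Gaussian designs with known covariance this requirement has been removed for the Lasso \cite{JM,BZ1,CMW} and for convex penalties \cite{BZ2,Bellec}. These proofs use convexity, mostly to show that the estimator is a stable function of the data. A solution of \eqref{bss} is discontinuous in the data, and they do not apply to it.

In this paper, we show that convexity is not needed. Our main result, Theorem~\ref{main}, applies to every penalty and reduces the de-biasing remainder from $T\log(p)/n$ to about $\sqrt{T\log p}/n$, plus a term proportional to the error in the coordinate under study (and, in discrete models, to the coordinate itself). For problem \eqref{bss} it yields $\ell_\infty$ bounds and the selection of all strong signals when $n\gtrsim T\log p$, and asymptotic normality when $n\gg T(\log p)^{3/2}$. To our knowledge, these are the first optimal $\ell_\infty$ bounds and limit laws for best subset selection beyond the square-root regime that allow weak signals.

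The paper proceeds as follows. Section~\ref{sec:der} derives the expansion. Section~\ref{sec:th} bounds its remainder and draws the consequences for \eqref{bss}. Section~\ref{sec:gsdar} gives a counterexample for GSDAR, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Derivation of the expansion}\label{sec:der}

We begin with notation. The design matrix $X$ has rows $x_i^\top$. Let $\Sigma=\E xx^\top$, $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$ and $\|a\|_*=(a^\top\Sigma^{-1}a)^{1/2}$. Put $A^*=\mathrm{supp}(\beta^*)$, $\eta_i=x_i^\top\beta^*$, $\varepsilon_i=y_i-c'(\eta_i)$ and
\[
\rho=\sqrt{\log(p)/n},\qquad D=T\log(ep/T),\qquad \omega_j=\|\Sigma^{-1}e_j\|_1 .
\]
The dual variable is $d(\beta)=-\nabla\cL(\beta)$, and $d^*=d(\beta^*)=X^\top\varepsilon/n$. The Gaussian width of $V\subset\R^p$ is
\[
w(V)=\E\sup_{\beta\in V}g^\top\Sigma^{1/2}\beta,\qquad g\sim N(0,I_p).
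\]
We write $\osc_Vf=\sup_Vf-\inf_Vf$, and $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ are the sub-Gaussian and sub-exponential norms.

The following optimality conditions are standard. They are a form of the KKT conditions behind SDAR.

\begin{lemma}\label{kkt}
Suppose $c''\le1$, and let $\Lambda$ be the maximum of $\|Xv\|_2^2/n$ over $2$-sparse unit vectors. Let $\hb$ solve \eqref{bss} and have support $\widehat A$. Then $d_k(\hb)=0$ for $k\in\widehat A$, and for $j\notin\widehat A$,
\[
|d_j(\hb)|\le\Lambda|\hb_k|\ \text{ for all }k\in\widehat A,\qquad d_j(\hb)^2\le2\Lambda\lambda\ \text{ if }|\widehat A|<T .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{A1}.\end{proof}

To turn information on $d(\hb)$ into information on $\hb$, define the deterministic map
\[
\theta(\beta)=\Sigma^{-1}\E\big[x\,c'(x^\top\beta)\big].
\]
In the linear model $\theta(\beta)=\beta$. For the designs considered below, $\theta_j(\beta)$ is a positive multiple of $\beta_j$. For Gaussian designs, $\theta_j(\beta^*)$ is the average partial effect of the $j$-th predictor. Every $\beta$ satisfies
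\begin{equation}\label{exp}
\theta(\beta)+\Sigma^{-1}d(\beta)=\theta(\beta^*)+\Sigma^{-1}d^*+r(\beta),
\end{equation}
where
\[
r(\beta)=-\frac1n\sum_{i=1}^n\Sigma^{-1}\Big\{x_i\big[c'(x_i^\top\beta)-c'(\eta_i)\big]-\E\,x_i\big[c'(x_i^\top\beta)-c'(\eta_i)\big]\Big\}.
\]
At $\beta=\hb$, the left side of \eqref{exp} is the de-biased estimator. In the linear model with $\Sigma=I$ it is the sum of the primal and dual variables, which is the vector that SDAR thresholds. The term $\Sigma^{-1}d^*$ is an average of independent centered vectors, so the task is to bound $a^\top r(\hb)$ for a fixed direction $a$.

Let $\|a\|_*=1$ and $z=X\Sigma^{-1}a$, and suppose $\|\hb-\beta^*\|_\Sigma\le\delta\asymp\sqrt{D/n}$. If $\hb$ lies in a set $V$ that does not depend on $z$, then $|a^\top r(\hb)|$ is at most about $(w(V)+\delta)/\sqrt n$. The set of all sparse vectors near $\beta^*$ has width $\delta\sqrt D$ and gives the classical bound $\delta^2$. We take for $V$ a set of near minimizers of the objective averaged over $z$. It may contain many points with different supports, but its width turns out to be of order $\delta$.

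\section{Theoretical Properties}\label{sec:th}

We impose two conditions, in which $M\ge1$ is a constant.
\begin{enumerate}
\item[(C1)] One of the following holds.
\begin{enumerate}
\item[(a)] \emph{Linear model.} $c(\eta)=\eta^2/2$, and $\varepsilon_i$ is independent of $x_i$, with mean $0$, variance $1$ and $\|\varepsilon_i\|_{\psi_2}\le M$. We set $\vartheta=0$.
\item[(b)] \emph{Discrete model.} The GLM holds, the base measure is supported on finitely many (at least two) points of $[0,1]$, and $\|\beta^*\|_\Sigma\le M$. We set $\vartheta=1$.
\end{enumerate}
\item[(C2)] One of the following holds.
\begin{enumerate}
\item[(a)] $x\sim N(0,\Sigma)$ with $\Sigma$ positive definite.
\item[(b)] The coordinates of $x$ are independent, with mean $0$, variance $1$ and $\psi_2$ norm at most $M$.
\end{enumerate}
\end{enumerate}
From now on $C$ and $\kappa$, with or without subscripts, denote large and small positive constants that depend only on $M$ and the response family. Those without subscripts may change from line to line.

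\begin{remark}
Condition (C1b) covers logistic and binomial regression. Under (C1) we have $0<c''\le1$ and $|c'''|\le1$. The linear model needs no bound on $\beta^*$.
\end{remark}

\subsection{Arbitrary penalties}\label{sec:gen}

Fix $\delta$ with $\sqrt{D/n}\le\delta\le\kappa_0$, where $\kappa_0$ is a sufficiently small constant, and let
\[
\Theta=\{\beta:\|\beta\|_0\le T,\ \|\beta-\beta^*\|_\Sigma\le\delta\}.
\]
Let $P:\R^p\to\R\cup\{\infty\}$ be any deterministic lower semicontinuous function that is finite somewhere on $\Theta$. Define the set of near minimizers
\[
\mathcal N(t)=\Big\{\beta\in\Theta:\ \cL(\beta)+P(\beta)\le\min_\Theta(\cL+P)+\frac tn\Big\}.
\]
A global minimizer of $\cL+P$ belongs to $\mathcal N(0)$ whenever it is $T$-sparse and within $\delta$ of $\beta^*$. Put $t_0=1$ under (C2a) and $t_0=\max(1,\delta^2\log p)$ under (C2b).

\begin{theorem}\label{width}
Assume (C1) and (C2). For every $t\ge t_0$, with probability at least $1-Ce^{-t}$,
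\[
w(\mathcal N(t))\le C\delta\sqrt t .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{A2}.\end{proof}

\begin{theorem}\label{main}
Assume (C1) and (C2). Let $a\in\R^p$ be arbitrary under (C2a), and a coordinate vector under (C2b). Let $t_0\le t\le n\delta^2$. With probability at least $1-C\delta^{-1}e^{-t}$, every $\beta\in\mathcal N(t)$ satisfies
\begin{equation}\label{rem}
|a^\top r(\beta)|\le C\delta\|a\|_*\sqrt{\frac tn}+C\delta^2\Big(|a^\top(\beta-\beta^*)|+\vartheta|a^\top\beta^*|\Big).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{A3}.\end{proof}

\begin{remark}
The constants do not depend on $P$, and neither theorem restricts the spectrum of $\Sigma$. The penalty may be $\ell_0$, MCP, SCAD, the Lasso, or the indicator of a closed set that encodes combinatorial constraints. Theorem~\ref{width} is sharp for ordinary least squares, where $T=p$ and $\mathcal N(t)$ is close to a ball of radius $\sqrt{2t/n}$ for $t\le p$.
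\end{remark}

\begin{remark}
Isolating the direction $X\Sigma^{-1}a$ of the design is the leave-one-out idea used for the Lasso in \cite{JM,BZ1}. In \cite{CSA}, sample splitting is avoided under an assumption of leave-one-out stability. We make no stability assumption and do not show that the minimizer is stable. The \emph{diameter} of sets of near minimizers was studied in \cite{CR,KPR}. A diameter bound would not suffice here, since $\Theta$ itself has diameter at most $2\delta$.

To bound the width, we add about $t/\delta^2$ fresh observations. If $\mathcal N(t)$ were wide, one of its points would fit them far better than $\beta^*$ does. This is ruled out by exchangeability, because the minimizer for the enlarged sample cannot single out the fresh observations.
\end{remark}

\subsection{$\ell_\infty$ error bounds}

For problem \eqref{bss} we add one condition.
\begin{enumerate}
\item[(C3)] The eigenvalues of $\Sigma$ lie in $[1/M,M]$, $K\le T$, $0\le\lambda\le M\rho^2$, and $C_*T\log p\le n\le p$ for a sufficiently large constant $C_*$.
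\end{enumerate}

\begin{theorem}\label{linf}
Assume (C1)--(C3). With probability at least $1-Cp^{-2}$, problem \eqref{bss} has a solution, and every solution $\hb$ has the following properties.
\begin{enumerate}
\item[(i)] $\|d(\hb)\|_\infty\le C\rho$ and, for all $j$,
\[
|\hb_j-\beta_j^*|\le C_1\omega_j\sqrt{\frac{\log p}{n}}+C_1\vartheta\sqrt{\frac{T\log p}{n}}\,|\beta_j^*| .
\]
\item[(ii)] Under (C2a), $\|\hb-\alpha\beta^*\|_\infty\le C\rho\max_j\omega_j$ for some scalar $\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{A4}.\end{proof}

\begin{remark}
The factor $\omega_j$ equals $1$ for independent predictors and is bounded for autoregressive ones. The same factor appears in the theory of the Lasso \cite{JM,BZ1}. When it is bounded, the linear model has $\|\hb-\beta^*\|_\infty\le C\sqrt{\log(p)/n}$, which is the minimax order already for $K=1$. The discrete model has the same bound if $\|\beta^*\|_\infty\le C/\sqrt T$. For Gaussian designs, part (ii) shows that the relative error is a common rescaling. An effect of this kind is known for the unpenalized logistic estimator \cite{SC}.

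By a union bound, the theorem holds for all $T$ between $K$ and $n/(C_*\log p)$ simultaneously, with probability at least $1-C/p$. Thus $T$ may be chosen from the data by any rule that stays in this range.
\end{remark}

\subsection{Support recovery}

\begin{theorem}\label{supp}
Assume (C1)--(C3). With probability at least $1-Cp^{-2}$, every solution $\hb$ of \eqref{bss} has the following properties.
\begin{enumerate}
\item[(i)] We have
\[
\{j:|\beta_j^*|>4C_1\omega_j\rho\}\ \subseteq\ \{j:|\hb_j|>C_1\omega_j\rho\}\ \subseteq\ A^*,
\]
and $\hb$ has the correct signs on the first set. If that set is $A^*$ and $T=K$, then $\hb$ is the oracle estimator.
\item[(ii)] Under (C1a) and (C2b) with $\lambda=0$, the vector $\hb$ is obtained by keeping $T$ entries of largest magnitude of
\[
\beta^*+X^\top\varepsilon/n+\Delta,\qquad\text{where}\quad\|\Delta\|_\infty\le C\sqrt{T\log(p)/n}\ \rho .
\]
\end{enumerate}
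\end{theorem}
\begin{proof}See Appendix~\ref{A5}.\end{proof}

\begin{remark}
The sure screening and exact recovery results of \cite{GZF,FAHTP} are for linear models in which all signals are strong. In part (i) a strong signal is found however many weak ones accompany it, and for every $T$ allowed by (C3). Part (ii) says that when $T\log p=o(n)$, best subset selection acts as hard thresholding does in an orthogonal design, up to a perturbation that is $o(\rho)$ in every coordinate.
\end{remark}

\subsection{Asymptotic normality}

Let $\widetilde\theta=\theta(\hb)+\Sigma^{-1}d(\hb)$ and $\sigma_a^2=\E(\varepsilon_1a^\top\Sigma^{-1}x_1)^2$.

\begin{theorem}\label{clt}
Assume (C1) and (C2), and let $n\to\infty$ with $n\le p$. Then
\[
\sqrt n\,a^\top\big(\widetilde\theta-\theta(\beta^*)\big)/\sigma_a\ \longrightarrow\ N(0,1)
\]
in distribution in each of the following cases.
\begin{enumerate}
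\item[(i)] The direction $a$ is as in Theorem~\ref{main} with $\|a\|_*=1$, the estimator $\hb$ lies in $\mathcal N(1)$ with probability tending to one, $\delta^2t_0\to0$, and $\sqrt n\,\delta^2(|a^\top(\hb-\beta^*)|+\vartheta|a^\top\beta^*|)\to0$ in probability.
\item[(ii)] Condition (C3) holds, $\hb$ solves \eqref{bss}, $a=e_j$, and
\[
\omega_jT(\log p)^{3/2}/n\to0,\qquad\vartheta|\beta_j^*|\,T\log(p)/\sqrt n\to0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{A5}.\end{proof}

\begin{remark}
In the linear model with Gaussian design and $\delta\asymp\sqrt{D/n}$, case (i) covers every penalty and every direction when $D=o(n^{2/3})$. For the Lasso, \cite[Theorem 2.1]{BZ1} shows that de-biasing without a degrees-of-freedom adjustment fails in some directions beyond this range, up to logarithms. This reflects the second term in \eqref{rem}.

In case (ii), the second requirement is void in the linear model, and it follows from the first when $|\beta_j^*|\le C\rho$. Computing $\widetilde\theta$ requires the law of $x$, or only $\Sigma$ in the linear model. Some knowledge of this kind is necessary beyond square-root sparsity \cite{CG}. Since $\|d(\hb)\|_\infty\le C\rho$, in the linear model one may replace $\Sigma^{-1}e_j$ by any estimate with $\ell_1$ error $o_P((\log p)^{-1/2})$. If moreover $\Sigma=I$, then $\widetilde\theta_j=\hb_j$ for every selected variable.
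\end{remark}

\section{GSDAR with a step size}\label{sec:gsdar}

The proofs above use near optimality of the objective value, and the KKT conditions cannot replace it. GSDAR with step size $\tau$ starts from $\beta^0=0$. It lets $A^k$ index the $T$ largest entries of $|\beta^k+\tau d(\beta^k)|$, lets $\beta^{k+1}$ minimize $\cL$ over vectors supported on $A^k$, and stops when $A^{k+1}=A^k$.

\begin{theorem}\label{counter}
Consider the linear model with $x\sim N(0,I_p)$, standard normal noise and $\beta^*=e_1$. Let $n\to\infty$ with $p\ge n^{10}$, $T\log(p)/n\to0$ and $T^2\log(p)/n\to\infty$, and let $0<\tau\le1/5$. With probability tending to one, GSDAR stops at $\beta^1$, and
\[
\|\beta^1-\beta^*\|_\infty\ge\frac{T\log p}{2n}\gg\sqrt{\frac{\log p}{n}} .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{A6}.\end{proof}

\begin{remark}
For this design the theory in \cite{GSDAR} requires $\tau=O(1/T)$, so these step sizes are covered. Hence the factor $1/L$ in their error bound cannot be replaced by a constant. On the same data, the solution of \eqref{bss} has $\ell_\infty$ error $O(\rho)$ by Theorem~\ref{linf}.
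\end{remark}

\section{Conclusion}\label{sec:con}

The near minimizers of a penalized likelihood form a set of small Gaussian width for every penalty, and this fact can replace convexity in the theory of de-biasing. It gives coordinatewise error bounds, selection of strong signals and normal limits for best subset selection at nearly linear sparsity.

These results are statistical, and we do not claim that \eqref{bss} can be solved in polynomial time. It remains open whether SDAR with unit step size attains the $\ell_\infty$ rate of the global minimizer when $n\asymp T\log p$. Poisson responses and dependent non-Gaussian predictors are also left for further work.

\appendix
\section{Appendix}

Let $\cC$ be the union of the subspaces $\mathrm{span}\{\beta^*,e_j:j\in A\}$ over $|A|\le2T$. It contains $\Theta-\beta^*$ and $\Theta-\Theta$, and it is covered by $e^{2D}$ subspaces of dimension at most $2T+1$. Hence
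\begin{equation}\label{wtheta}
w(\Theta\cup\{\beta^*\})\le C\delta\sqrt D\le C\delta^2\sqrt n .
\end{equation}
Adding one point of $\Theta\cup\{\beta^*\}$ to a nonempty subset of $\Theta$ raises its width by at most $2\delta/\sqrt{2\pi}\le\delta$. By (C2), $\|x^\top v\|_{\psi_2}\le C\|v\|_\Sigma$ for all $v$.

We write $h=\beta-\beta^*$ and $\ell_i(\beta)=c(x_i^\top\beta)-c(\eta_i)-y_ix_i^\top h$. Since $0\le c''\le1$,
\begin{equation}\label{taylor}
\varepsilon_ix_i^\top h-\tfrac12(x_i^\top h)^2\le-\ell_i(\beta)\le\varepsilon_ix_i^\top h .
\end{equation}
Put $F_k=\sum_{i\le k}\ell_i+nP$, so that $\mathcal N(t)=\{\beta\in\Theta:F_n(\beta)\le\min_\Theta F_n+t\}$.

\subsection{Proof of Lemma~\ref{kkt} and auxiliary lemmas}\label{A1}

\begin{proof}[Proof of Lemma~\ref{kkt}]
Changing coordinates in $\widehat A$ does not increase $\|\cdot\|_0$, so $d_k(\hb)=0$ on $\widehat A$. For $2$-sparse $v$ we have $\cL(\hb+v)\le\cL(\hb)-v^\top d(\hb)+\Lambda\|v\|_2^2/2$. The first inequality follows from optimality with $v=\Lambda^{-1}d_j(\hb)e_j-\hb_ke_k$, and the second with $v=\Lambda^{-1}d_j(\hb)e_j$.
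\end{proof}

\begin{lemma}[Talagrand; see {\cite[Theorems 8.5.5 and 8.6.1]{Ver}}]\label{tal}
Let $(Y_v)_{v\in V}$ be a process with continuous paths on a bounded set $V\subset\R^k$, with $\|Y_v-Y_{v'}\|_{\psi_2}\le L\|v-v'\|_2$. Let $w_0=\E\sup_{v\in V}g^\top v$ for $g\sim N(0,I_k)$. For $u\ge1$, with probability at least $1-2e^{-u}$,
\[
\osc_VY\le CL\big(w_0+\mathrm{diam}(V)\sqrt u\big).
\]
In particular $\E(\osc_VY)^2\le CL^2w_0^2$, since $\mathrm{diam}(V)\le\sqrt{2\pi}\,w_0$.
\end{lemma}

\begin{lemma}\label{net}
Let $\xi_1,\dots,\xi_k$ be i.i.d.\ random vectors, $k\ge n$ and $D\le u\le n$. Each of the following holds with probability at least $1-2e^{-u}$, simultaneously for all $v\in\cC$.
\begin{enumerate}
\item[(i)] If $\|\xi_1^\top v\|_{\psi_1}\le L\|v\|_\Sigma$ for all $v$, then $|k^{-1}\sum_i\xi_i^\top v-\E\xi_1^\top v|\le CL\sqrt{u/n}\,\|v\|_\Sigma$.
\item[(ii)] If $\|\xi_1^\top v\|_{\psi_2}\le L\|v\|_\Sigma$ for all $v$, then $|k^{-1}\sum_i(\xi_i^\top v)^2-\E(\xi_1^\top v)^2|\le CL^2\sqrt{u/n}\,\|v\|_\Sigma^2$.
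\end{enumerate}
\end{lemma}
\begin{proof}
Apply Bernstein's inequality on a $1/4$-net of the unit sphere of each subspace. These nets have at most $e^{CD}$ points in total.
\end{proof}

\begin{lemma}\label{minor}
Let $V\subset\Theta$ be finite, $\beta_0\in V$ and $\Psi(v)=\max_{\beta\in V}v^\top(\beta-\beta_0)$. Let $m\ge1$, with $m\ge2\log p$ under (C2b). Then $Y=\Psi(\sum_{i\le m}\varepsilon_ix_i)\ge0$ satisfies
\[
\E Y\ge\sqrt m\,\big(\kappa\,w(V)-C\delta\big),\qquad\E Y^2\le Cm\,w(V)^2 .
\]
\end{lemma}
\begin{proof}
The second bound follows from Lemma~\ref{tal}. Under (C1b) we use $|\varepsilon_i|\le1$, and under (C1a) we first condition on $\varepsilon$.

For the first bound, write $\xi\succeq\xi'$ if $\E f(\xi)\ge\E f(\xi')$ for all convex $f$. This order can be applied to independent arguments of a convex function one at a time, and $\Psi$ is sublinear. Let $\sigma,\sigma_1,\sigma_2,\dots$ be independent random signs. Every centered $\xi$ satisfies
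\begin{equation}\label{cx}
\xi\succeq b\sigma\qquad\text{for }0\le b\le\E|\xi|/2 .
\end{equation}
Indeed, $\xi\succeq\E[\xi\mid 1\{\xi>0\}]$, the two values of the latter variable enclose $[-b,b]$, and a convex function lies below its chord.

We first show that
\begin{equation}\label{rad}
\E\Psi\Big(\sum_{i\le m}\sigma_ix_i\Big)\ge\sqrt m\,\big(\kappa\,w(V)-C\delta\big).
\end{equation}
Under (C2a) the left side equals $\sqrt m\,w(V)$. Under (C2b), apply \eqref{cx} to the entries of the $x_i$, given the signs. The left side is then at least $\kappa\sqrt m\,\E\Psi(Z)$, where the $Z_j$ are independent copies of $m^{-1/2}\sum_{i\le m}\sigma_i$. By \cite{MS}, $\Pr(|Z_j|\ge\kappa u)\ge\kappa e^{-u^2/2}$ for $0\le u\le\sqrt m$. Let $\bar g$ be a standard Gaussian vector $g$ with its entries clipped at $\pm\sqrt m$, and let the $\iota_j$ be independent Bernoulli$(\kappa)$ variables. Then $|Z_j|$ stochastically dominates $\kappa\iota_j|\bar g_j|$. By symmetry and Jensen's inequality, $Z_j\succeq\kappa\iota_j\bar g_j\succeq\kappa^2\bar g_j$. Finally, $\Psi$ is $2\delta$-Lipschitz and $\E\|g-\bar g\|_2^2\le pe^{-m/2}\le1$, so $\E\Psi(\bar g)\ge w(V)-2\delta$. This proves \eqref{rad}.

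Under (C1a) we have $\E|\varepsilon_i|\ge\kappa$, and the lemma follows from \eqref{cx} and \eqref{rad}. Under (C1b), let $J=\{i\le m:|\eta_i|>R\}$ and $\pi_R=\Pr(|\eta_1|>R)\le M^2/R^2$. For $i\notin J$ we have $\E[|\varepsilon_i|\mid x_i]\ge c''(\eta_i)\ge2b_R$, where $2b_R=\min_{[-R,R]}c''$. By \eqref{cx}, applied given the $x_i$, and by subadditivity,
\[
\E Y\ge b_R\,\E\Psi\Big(\sum_{i\notin J}\sigma_ix_i\Big)\ge b_R\Big[\E\Psi\Big(\sum_{i\le m}\sigma_ix_i\Big)-\E\Psi\Big(\sum_{i\in J}\sigma_ix_i\Big)\Big].
\]
Conditioning on an event of probability $\pi_R$ multiplies a $\psi_2$ norm by at most $C\sqrt{\log(2/\pi_R)}$. So Lemma~\ref{tal}, applied given $J$, bounds the last expectation by $C\sqrt{m\pi_R\log(2/\pi_R)}\,w(V)$. It remains to take $R$ to be a large constant and use \eqref{rad}.
\end{proof}

\subsection{Proof of Theorem~\ref{width}}\label{A2}

\begin{proof}
For $t>n\delta^2$ the claim follows from \eqref{wtheta}. Let $t_0\le t\le n\delta^2$ and $m=\lceil2t/\delta^2\rceil$. Then $2t\le m\delta^2\le3t$, and $m\ge2\log p$ under (C2b). Draw $m$ further observations, with indices $n+1,\dots,n+m$, and consider the gain
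\[
G=\min_\Theta F_n-\min_\Theta F_{n+m}.
\]

\textbf{Step 1: the gain is small.} We show that
\begin{equation}\label{gain}
\Pr(G>C_2t)\le Ce^{-t}.
\end{equation}
Let $\beta'$ be the lexicographically smallest minimizer of $F_{n+m}$ on $\Theta$. It is a symmetric function of the $n+m$ observations. With $G_i=-\ell_i(\beta')$ we have $G\le F_n(\beta')-F_{n+m}(\beta')=\sum_{i>n}G_i$.

Put $B_i=1+\varepsilon_i^2$ under (C1a). Under (C1b) put $B_i=1-\log f(y_i;\eta_i)$, where $f(\cdot;\eta)$ is the probability mass function of the response. In both cases $|\varepsilon_i|\le B_i$ and $-\ell_i(\beta)\le B_i$ for all $\beta$. There is a constant $\nu\in(0,1]$ such that $\zeta_i=e^{\nu B_i}$ has $\E\zeta_i^4\le C$; under (C1b) this holds because $\E[1/f(y_i;\eta_i)]$ is the number of support points. Let $\chi_i=1\{\zeta_i\le1/\delta\}$ and $v_i=x_i^\top(\beta'-\beta^*)$. Then
\begin{equation}\label{mgf}
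e^{\nu\chi_iG_i}\le1+\nu\chi_i\varepsilon_iv_i+2\chi_i\zeta_iv_i^2 .
\end{equation}
For $|v_i|\le1$ this follows from $G_i\le\varepsilon_iv_i$ and the power series of the exponential. For $|v_i|>1$ it follows from $e^{\nu G_i}\le\zeta_iv_i^2$ and $\nu|\varepsilon_iv_i|\le\zeta_iv_i^2$.

We average \eqref{mgf} over $i\le n+m$ and use Lemma~\ref{net} with $u=n\delta^2$. Part (i), with $\xi_i=\chi_i\varepsilon_ix_i$, bounds the linear term by $C\delta^2$, because
\[
|\E\chi_i\varepsilon_ix_i^\top h|=|\E(1-\chi_i)\varepsilon_ix_i^\top h|\le C\delta\Pr(\chi_i=0)^{1/2}\le C\delta^3\qquad\text{for }\beta\in\Theta .
\]
Part (ii), with $\xi_i=(\chi_i\zeta_i)^{1/2}x_i$ and $L^2=C/\delta$, bounds the quadratic term by $C\delta^2$, because $\E\zeta_i(x_i^\top h)^2\le C\delta^2$. So, on a permutation invariant event of probability at least $1-4e^{-t}$,
\[
\frac1{n+m}\sum_{i\le n+m}e^{\nu\chi_iG_i}\le1+C\delta^2 .
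\]
Given the unordered sample, $(\chi_iG_i)_{i>n}$ is drawn without replacement from $n+m$ fixed numbers. By \cite[Theorem 4]{Hoef}, the moment generating function of its sum is at most that for sampling with replacement. On the above event it is therefore at most $(1+C\delta^2)^m\le e^{Ct}$ at the point $\nu$. By Markov's inequality, $\sum_{i>n}\chi_iG_i\le Ct$ with probability at least $1-5e^{-t}$.

For the remaining terms, $\E e^{\nu(1-\chi_i)B_i}\le1+\delta^3\E\zeta_i^4$. By independence and Markov's inequality, $\sum_{i>n}(1-\chi_i)B_i\le Ct$ with probability at least $1-e^{-t}$. This proves \eqref{gain}.

\textbf{Step 2: a wide set forces a large gain.} Let $H\ge1$ be a constant to be chosen, and take $\kappa_0\le1/H$. Condition on the first $n$ observations and suppose that $w(\mathcal N(t))>H\delta\sqrt t$. By adding points one at a time we find a finite $V\subset\mathcal N(t)$ with
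\[
H\delta\sqrt t\le w(V)\le2H\delta\sqrt t\le2\sqrt t .
\]
Fix $\beta_0\in V$, and let $Y$ be as in Lemma~\ref{minor}, formed from the new observations. By \eqref{taylor} and the definition of $\mathcal N(t)$,
\[
G\ge Y-Y'-t,\qquad Y'=\Big|\sum_{i>n}\varepsilon_ix_i^\top(\beta_0-\beta^*)\Big|+\max_{\beta\in V}\sum_{i>n}(x_i^\top h)^2 .
\]
For $H$ large, Lemma~\ref{minor} and the Paley--Zygmund inequality give $Y\ge\kappa\sqrt m\,w(V)\ge\kappa Ht$ with probability at least $\kappa_1$.

The process $\sum_{i>n}q_ix_i^\top h$, indexed by $\beta\in V$ and $\|q\|_2\le1$, has increments with $\psi_2$ norm at most $C(\|\beta-\tilde\beta\|_\Sigma+\delta\|q-\tilde q\|_2)$, and it vanishes at $q=0$. By Lemma~\ref{tal},
\[
\E Y'\le C\big(\sqrt m\,\delta+w(V)^2+m\delta^2\big)\le Ct .
\]
So $Y'\le Ct$ with probability at least $1-\kappa_1/2$. None of $\kappa,\kappa_1,C$ depends on $H$. For $H$ large enough we get $G>C_2t$ with conditional probability at least $\kappa_1/2$. By \eqref{gain},
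\[
\Pr\big(w(\mathcal N(t))>H\delta\sqrt t\big)\le\frac2{\kappa_1}\Pr(G>C_2t)\le Ce^{-t}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{A3}

\begin{proof}
\textbf{Step 1: isolating one direction.} By homogeneity, assume $\|a\|_*=1$. Let $z_i=a^\top\Sigma^{-1}x_i$ and $\tilde x_i=x_i-z_ia$. They are independent under either part of (C2). Put
\[
s^*=\vartheta\,a^\top\beta^*,\qquad s=s(\beta)=s^*+a^\top h,\qquad v_i=v_i(\beta)=\tilde x_i^\top h .
\]
Then $|s^*|\le M$, and $|s-s^*|\le\delta$ on $\Theta$.

Under (C1a), let $\cF$ be generated by all $(\tilde x_i,\varepsilon_i)$, and let $\phi_i(u)=u^2/2-\varepsilon_iu$. Under (C1b), let $\cF$ be generated by all $(\tilde x_i,y_i)$, and let $\phi_i(u)=c(\tilde x_i^\top\beta^*+u)-y_iu$. In both cases $\phi_i$ is $\cF$-measurable, $0\le\phi_i''\le1$, $|\phi_i'''|\le1$, $\|\phi_i'(0)\|_{\psi_2}\le C$, and
\begin{gather*}
\ell_i(\beta)=\phi_i(sz_i+v_i)-\phi_i(s^*z_i),\\
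-n\,a^\top r(\beta)=S(\beta)-\E S(\beta),\qquad S(\beta)=\sum_{i\le n}z_i\big[\phi_i'(sz_i+v_i)-\phi_i'(s^*z_i)\big].
\end{gather*}
Write $\E_\cF$ for conditional expectation. Given $\cF$, the $z_i$ are independent, and
\begin{equation}\label{cond}
\E_\cF\exp(z_i^2/C)\le2,\qquad|\E_\cF z_i|\le C|s^*| .
\end{equation}
Under (C1a) this is clear, since $z_i$ is independent of $\cF$. Under (C1b), Bayes' rule reweights the law of $z_i$ in proportion to $f(y_i;\tilde x_i^\top\beta^*+s^*z)/f(y_i;\tilde x_i^\top\beta^*)$. As $|\partial_\eta\log f|\le1$, this ratio lies between $e^{-|s^*z|}$ and $e^{|s^*z|}$. Its mean is thus at least $e^{-M}$, and it differs from $1$ by at most $|s^*z|e^{M|z|}$. Since $z_i$ is centered and sub-Gaussian, \eqref{cond} follows.

With probability at least $1-Ce^{-t}$, the following hold:
\begin{gather}
\sum_i(\tilde x_i^\top v)^2\le Cn\|v\|_\Sigma^2\quad\text{for all }v\in\cC,\label{e1}\\
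\|z\|_2^2\le Cn,\qquad\|z\|_4^2\le C(\sqrt n+t)\le C\sqrt{nt},\label{e2}\\
w(\mathcal N(u))\le C\delta\sqrt u\quad\text{for all }u\ge t.\label{e3}
\end{gather}
Here \eqref{e1} comes from Lemma~\ref{net}, and it is an event in $\cF$. The bounds \eqref{e2} come from Bernstein's inequality and from Lemma~\ref{tal} on the unit ball of $\ell_{4/3}$. For \eqref{e3}, apply Theorem~\ref{width} at the levels $2^lt$, $l\ge0$.

For each integer $k$, consider the slab $\Theta_k=\{\beta\in\Theta:k\le\sqrt n\,a^\top h\le k+1\}$. We discard the slabs that contain no point where $P$ is finite. Put
\[
s_k=s^*+\frac k{\sqrt n},\qquad b_k=|s^*|+\frac{|k|+1}{\sqrt n},\qquad u_k=t+n\delta^2b_k^2 .
\]
Then $|s|\le b_k$ on $\Theta_k$, $n^{-1/2}\le b_k\le C$, and $\sqrt n\,\delta b_k\le\sqrt{u_k}$. Let
\[
\bar F=\sum_{i\le n}\E_\cF\ell_i+nP,\qquad\Xi=\sum_{i\le n}(\ell_i-\E_\cF\ell_i),
\]
so that $F_n=\bar F+\Xi$. For $l\ge0$ define
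\[
V_{kl}=\Big\{\beta\in\Theta_k:\bar F(\beta)\le\min_{\Theta_k}\bar F+2^lu_k\Big\},\qquad W_{kl}=\frac{w(V_{kl})}\delta+\sqrt{2^lu_k}.
\]
These objects are $\cF$-measurable. In Steps 2 and 3, each bound indexed by $(k,l)$ fails with probability at most $Ce^{-2^lu_k}$, and each bound indexed by $k$ alone fails with probability at most $Ce^{-u_k}$. Since $u_k\ge t+\delta^2k^2$, these probabilities add up to at most $C\delta^{-1}e^{-t}$.

\textbf{Step 2: the objective on $V_{kl}$.} We claim that
\begin{equation}\label{osc}
\osc_{V_{kl}}\Xi\le C\sqrt{u_k}\,W_{kl}.
\end{equation}
Let $q_i(s,v)=\phi_i(sz_i+v)-\phi_i(sz_i)-\phi_i(v)+\phi_i(0)$. Since $\phi_i(v_i)$ is $\cF$-measurable, $\Xi$ equals $\Xi_0(s)+\Xi_1(\beta)$ up to a term that does not depend on $\beta$, where
\[
\Xi_0(s)=\sum_i\big[\phi_i(sz_i)-\E_\cF\phi_i(sz_i)\big],\qquad\Xi_1(\beta)=\sum_i\big[q_i(s,v_i)-\E_\cF q_i(s,v_i)\big].
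\]
The derivative $\Xi_0'(s_k)$ is a sum of i.i.d.\ centered variables with bounded $\psi_1$ norm, so $|\Xi_0'(s_k)|\le C(\sqrt{nu_k}+u_k)$. By \eqref{cond} and \eqref{e2}, $|\Xi_0''|\le Cn$. On $\Theta_k$ we have $|s-s_k|\le n^{-1/2}$, so the oscillation of $\Xi_0$ there is at most $Cu_k$.

For $\Xi_1$, differentiation gives
\[
|q_i(s,v)-q_i(s',v')|\le|z_i|\big(|s||v-v'|+|s-s'||v'|\big).
\]
By \eqref{cond} and \eqref{e1}, given $\cF$, the increments of $\Xi_1$ on $\Theta_k$ have $\psi_2$ norm at most
\[
C\sqrt n\,\big(b_k\|\beta-\beta'\|_\Sigma+\delta|s-s'|\big).
\]
The image of $V_{kl}$ under $\beta\mapsto(b_k\Sigma^{1/2}\beta,\delta s)$ has Gaussian width at most $b_k(w(V_{kl})+\delta)$ and diameter at most $3b_k\delta$. Lemma~\ref{tal} with $u=2^lu_k$ gives $\osc_{V_{kl}}\Xi_1\le C\sqrt n\,b_k\delta W_{kl}\le C\sqrt{u_k}\,W_{kl}$. Since $W_{kl}\ge\sqrt{u_k}$, \eqref{osc} follows.

\textbf{Step 3: the remainder on $V_{kl}$.} We claim that
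\begin{equation}\label{score}
\sup_{V_{kl}}|S-\E S|\le C\delta\sqrt n\,W_{kl}.
\end{equation}
Write $S=S_1+S_2+S_3$, where
\[
S_1=\sum_iz_i\big[\phi_i'(s_kz_i+v_i)-\phi_i'(s_kz_i)\big],\qquad S_2=\sum_iz_i\big[\phi_i'(sz_i)-\phi_i'(s^*z_i)\big].
\]

The process $S_1-\E_\cF S_1$ vanishes at $\beta^*$. Given $\cF$, its increments on $\Theta\cup\{\beta^*\}$ have $\psi_2$ norm at most $C\sqrt n\|\beta-\beta'\|_\Sigma$, by \eqref{cond} and \eqref{e1}. Lemma~\ref{tal} on $V_{kl}\cup\{\beta^*\}$ bounds it by $C\delta\sqrt n\,W_{kl}$.

Next, $\E_\cF S_1=\sum_if_i(v_i)$ for random functions $f_i$ with $f_i(0)=0$ and
\[
|f_i'(v)|=|\E_\cF[z_i\phi_i''(s_kz_i+v)]|\le|\E_\cF z_i|+|s_k|\,\E_\cF z_i^2\le Cb_k .
\]
The pairs $(f_i,\tilde x_i)$ are i.i.d., so the increments of $\E_\cF S_1-\E S_1$ have unconditional $\psi_2$ norm at most $Cb_k\sqrt n\|\beta-\beta'\|_\Sigma$. By Lemma~\ref{tal} and \eqref{wtheta},
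\[
\sup_\Theta|\E_\cF S_1-\E S_1|\le Cb_k\sqrt n\,\big(\delta^2\sqrt n+\delta\sqrt{u_k}\big)\le C\delta\sqrt{nu_k}.
\]

For $S_2$, let $Y(u)=\sum_i[z_i^2\phi_i''(uz_i)-\E z_i^2\phi_i''(uz_i)]$. Then $|S_2-\E S_2|\le\int_{s^*-\delta}^{s^*+\delta}|Y(u)|\,du$ on all of $\Theta$. By the inequalities of Bernstein and Minkowski, the $L^t$ norm of this integral is at most $C\delta\sqrt{nt}$. Hence the integral is at most $C\delta\sqrt{nt}$ outside one event of probability $e^{-t}$, which serves for all $k$.

The $i$-th summand of $S_3$ is $z_i$ times a mixed second difference of $\phi_i'$, with steps $(s-s_k)z_i$ and $v_i$. It is therefore at most $n^{-1/2}z_i^2|v_i|$ in absolute value. By the Cauchy--Schwarz inequality, \eqref{e1} and \eqref{e2}, we have $|S_3|\le C\delta\sqrt{nt}$ on $\Theta_k$, and also $|\E S_3|\le C\delta\sqrt n$. Together these bounds prove \eqref{score}.

\textbf{Step 4: bounding $W_{kl}$.} Suppose that all the above events occur, and let $\hb\in\mathcal N(t)$. Choose $k$ with $\hb\in\Theta_k$, and let $l\ge0$ be the smallest index with $\hb\in V_{kl}$. Put $\Omega=\osc_{V_{kl}}\Xi$, and let $\bar\beta\in V_{kl}$ minimize $\bar F$ on $\Theta_k$. Then
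\[
\bar F(\hb)-\bar F(\bar\beta)\le F_n(\hb)-F_n(\bar\beta)+\Omega\le t+\Omega .
\]
By the minimality of $l$, this gives $2^lu_k\le u_k+2(t+\Omega)$. In the other direction, every $\beta\in V_{kl}$ satisfies
\[
F_n(\beta)-F_n(\hb)\le\bar F(\beta)-\bar F(\hb)+\Omega\le2^lu_k+\Omega .
\]
Thus $V_{kl}\subset\mathcal N(u)$ with $u=t+2^lu_k+\Omega\le C(u_k+\Omega)$. By \eqref{e3} and then \eqref{osc},
\[
W_{kl}^2\le Cu\le C(u_k+\Omega)\le C\sqrt{u_k}\,W_{kl}.
\]
Hence $W_{kl}\le C\sqrt{u_k}$, and \eqref{score} yields
\[
|a^\top r(\hb)|\le C\delta\sqrt{u_k/n}\le C\delta\sqrt{t/n}+C\delta^2b_k .
\]
Since $b_k\le\vartheta|a^\top\beta^*|+|a^\top(\hb-\beta^*)|+2/\sqrt n$, this is \eqref{rem}.
\end{proof}

\subsection{Proof of Theorem~\ref{linf}}\label{A4}

\begin{lemma}\label{slope}
Under (C1) and (C2), $\theta_j(\beta)=\mu_j(\beta)\beta_j$, where for $\|h\|_\Sigma\le1$,
\[
\mu_j(\beta)\ge\kappa,\qquad|\mu_j(\beta)-\mu_j(\beta^*)|\le C\vartheta\|h\|_\Sigma .
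\]
Under (C2a), $\mu_j$ does not depend on $j$.
\end{lemma}
\begin{proof}
In the linear model $\mu_j=1$. Assume (C1b). Under (C2a), Stein's identity gives $\mu_j(\beta)=\E c''(x_1^\top\beta)$. Under (C2b), $\E[x_{1j}c'(x_1^\top\beta-\beta_jx_{1j})]=0$, so
\[
\mu_j(\beta)=\int_0^1\E\big[x_{1j}^2c''(x_1^\top\beta-u\beta_jx_{1j})\big]\,du .
\]
The argument of $c''$ has variance at most $(M+1)^2$. Restricting it to a large fixed interval and using $\E x_{1j}^4\le C$ gives the lower bound. The Lipschitz bound follows from $|c'''|\le1$.
\end{proof}

\begin{lemma}\label{reg}
Under (C1)--(C3), with probability at least $1-Cp^{-2}$, we have $\|d^*\|_\infty\le C\rho$, $\|\varepsilon\|_2^2\le Cn$, and
\[
|v^\top d^*|\le C\sqrt T\rho\|v\|_\Sigma,\qquad\Big|\tfrac1n\|Xv\|_2^2-\|v\|_\Sigma^2\Big|\le C\sqrt T\rho\|v\|_\Sigma^2,\qquad v^\top\nabla^2\cL(\beta)v\ge\kappa\|v\|_\Sigma^2
\]
for all $v\in\cC$ and all $\beta\in\cC$ with $\|\beta-\beta^*\|_\Sigma\le1$.
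\end{lemma}
\begin{proof}
Bernstein's inequality and Lemma~\ref{net} with $u=2T\log p$ give everything except the Hessian bound under (C1b). For that bound, let $\gamma$ be a small constant. If $|J|\le\gamma n$ and $\|v\|_\Sigma=1$, then $\Pr(\sum_{i\in J}(x_i^\top v)^2>n/16)\le2^{\gamma n}e^{-\kappa n}$. Take a union bound over the at most $(e/\gamma)^{\gamma n}$ sets $J$ and over $1/2$-nets of the subspaces. With probability at least $1-e^{-\kappa n}$,
\[
\sum_{i\in J}(x_i^\top v)^2\le n\|v\|_\Sigma^2/4\qquad\text{for all }v\in\cC,\ |J|\le\gamma n .
\]
Since $\|X\beta\|_2^2\le2n(M+1)^2$, the set $J=\{i:|x_i^\top\beta|>R\}$ has at most $\gamma n$ elements for a large constant $R$. As $\|Xv\|_2^2\ge n\|v\|_\Sigma^2/2$, we get $v^\top\nabla^2\cL(\beta)v\ge\frac14\|v\|_\Sigma^2\min_{[-R,R]}c''$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{linf}]
We work on the event of Lemma~\ref{reg}.

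\textbf{Step 1: localization.} Let $\beta$ be $T$-sparse with $\cL(\beta)\le\cL(\beta^*)+\lambda K$. By convexity, the same inequality holds on the segment from $\beta^*$ to $\beta$. A point of this segment at $\Sigma$-distance $u\le1$ from $\beta^*$ satisfies $\kappa u^2/2-C\sqrt T\rho u\le MT\rho^2$, so
\[
u\le\delta:=C_0\sqrt T\rho
\]
for a constant $C_0\ge2$. For $C_*$ large we have $\delta\le\kappa_0<1$, and hence $\beta\in\Theta$. Therefore \eqref{bss} has a solution, and all solutions lie in $\mathcal N(0)$ for $P=\lambda\|\cdot\|_0$. Likewise the oracle estimator $\beta^o$, which minimizes $\cL$ over vectors supported on $A^*$, exists, is unique and lies in $\Theta$.

\textbf{Step 2: the dual variable.} The oracle residual $y-c'(X\beta^o)$ is a function of $(X_{A^*},y)$. It is orthogonal to the columns of $X_{A^*}$, and its norm is at most $C\sqrt n$. For $j\notin A^*$, the $j$-th column of $X$ is a linear combination of those columns plus a centered sub-Gaussian vector independent of $(X_{A^*},y)$. Hence $\|d(\beta^o)\|_\infty\le C\rho$ outside an event of probability $Cp^{-2}$.

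If $|\widehat A|<T$, then $\|d(\hb)\|_\infty\le C\rho$ by Lemma~\ref{kkt}. Suppose $|\widehat A|=T$, and let $J=\widehat A\setminus A^*$. If $J$ is empty, then $\widehat A=A^*$ and $\hb=\beta^o$. Otherwise we use $\cL(\hb)\le\cL(\beta^o)$ and Lemma~\ref{reg} to get
\[
\kappa\|\hb_J\|_2^2\le d(\beta^o)^\top(\hb-\beta^o)\le C\rho\sqrt{|J|}\,\|\hb_J\|_2 .
\]
So $|\hb_k|\le C\rho$ for some $k\in J$, and Lemma~\ref{kkt} applies again. In all cases $\|d(\hb)\|_\infty\le C\rho$.

\textbf{Step 3: the coordinates.} Apply Theorem~\ref{main} with $t=4\log p$ to $a=e_1,\dots,e_p$. This is allowed since $t_0\le t\le n\delta^2$. As $\delta^{-1}\le p$, the total failure probability is at most $Cp^{-2}$. With $h=\hb-\beta^*$,
\begin{equation}\label{rj}
|r_j(\hb)|\le C\delta\rho+C\delta^2\big(|h_j|+\vartheta|\beta_j^*|\big)\qquad\text{for all }j.
\end{equation}
By \eqref{exp} and Lemma~\ref{slope},
\[
\mu_j(\hb)h_j=e_j^\top\Sigma^{-1}\big(d^*-d(\hb)\big)+r_j(\hb)-\big(\mu_j(\hb)-\mu_j(\beta^*)\big)\beta_j^* .
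\]
Since $\omega_j\ge1/M$, we obtain $\kappa|h_j|\le C\omega_j\rho+C\delta^2|h_j|+C\vartheta\delta|\beta_j^*|$. For $C_*$ large the middle term is absorbed, and (i) follows.

For (ii) we may assume $\beta^*\ne0$. Let $l$ maximize $|\beta_l^*|$, and put $\alpha=\hb_l/\beta_l^*$. Apply Theorem~\ref{main} to $a=e_j-(\beta_j^*/\beta_l^*)e_l$ for each $j\ne l$. Here $a^\top\beta^*=0$ and $a^\top\hb=\hb_j-\alpha\beta_j^*$. Since $\mu_j$ does not depend on $j$, \eqref{exp} gives $\kappa|a^\top\hb|\le C(\omega_j+\omega_l)\rho+C\delta^2|a^\top\hb|$. This proves (ii).
\end{proof}

\subsection{Proofs of Theorems~\ref{supp} and \ref{clt}}\label{A5}

\begin{proof}[Proof of Theorem~\ref{supp}]
For $C_*$ large, Theorem~\ref{linf} gives $|\hb_j-\beta_j^*|\le C_1\omega_j\rho+|\beta_j^*|/2$, which implies (i). For (ii), Lemma~\ref{kkt} with $\lambda=0$ shows that $\hb$ keeps $T$ largest entries of $\hb+d(\hb)/\Lambda$. By \eqref{exp}, this vector equals $\beta^*+d^*+\Delta$ with $\Delta=r(\hb)+(\Lambda^{-1}-1)d(\hb)$. Lemma~\ref{reg} gives $|\Lambda-1|\le C\delta$. By \eqref{rj} and Theorem~\ref{linf}, $\|\Delta\|_\infty\le C\delta\rho$.
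\end{proof}

\begin{proof}[Proof of Theorem~\ref{clt}]
In case (i), the variables $\varepsilon_ia^\top\Sigma^{-1}x_i$ are i.i.d.\ and centered, with bounded $\psi_1$ norm. Their variance is at least $\kappa$, by the truncation argument of Lemma~\ref{slope}. Lyapunov's theorem gives $\sqrt n\,a^\top\Sigma^{-1}d^*/\sigma_a\to N(0,1)$. Take $t=\max\{t_0,2\log(1/\delta)\}$ in Theorem~\ref{main}. Since $\delta^{-2}\le n\le p$, we have $t\le\log(ep)\le D\le n\delta^2$. The failure probability is at most $C\delta\to0$, and $\delta\sqrt t\to0$. So $\sqrt n\,a^\top r(\hb)\to0$ in probability, and \eqref{exp} gives the claim.

In case (ii), take $\delta=C_0\sqrt T\rho$ and normalize $a$. The assumptions say that $\omega_j\delta^2\sqrt{\log p}\to0$ and $\vartheta\sqrt n\,\delta^2|\beta_j^*|\to0$. The first implies $\delta^2t_0\to0$. By Theorem~\ref{linf} and Step 1 of its proof, the remaining conditions of case (i) hold as well.
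\end{proof}

\subsection{Proof of Theorem~\ref{counter}}\label{A6}

\begin{proof}
The bounds below hold with probability tending to one. Write the $j$-th column of $X$ as $g_jy/\|y\|_2+W_j$ with $W_j\perp y$. Given $y$, the first column has law $N(y/2,I_n/2)$ and the others are standard Gaussian. Hence, given $y$, all the $g_j$ and $W_j$ are independent, $g_1\sim N(\|y\|_2/2,1/2)$, and $g_j\sim N(0,1)$ for $j\ge2$. The vectors $\sqrt2W_1,W_2,\dots,W_p$ are standard Gaussian in $y^\perp$. Also $\|y\|_2=\sqrt{2n}+O_P(1)$.

The set $A=A^0$ indexes the $T$ largest $|g_j|$. Since $\log p=o(n)$ and $T\le p^{0.1}$, we have $1\in A$ and
\[
\min_{j\in A}g_j^2\ge1.7\log p,\qquad\max_{j\ge2}g_j^2\le2\log p .
\]
So $Q=\sum_{j\in A\setminus\{1\}}g_j^2$ satisfies $1.7(T-1)\log p\le Q=o(n)$.

Multiply the first column of $X_A$ by $\sqrt2$. Let $\gamma\in\R^T$ and $W$ be the components of the resulting matrix along $y$ and orthogonal to $y$, and let $b$ be its least squares coefficient vector. Then $\beta_1^1=\sqrt2\,b_1$, and $\beta_j^1=b_j$ for the other $j\in A$. Given $y$ and $g$, the matrix $\Gamma=W^\top W$ is standard Wishart with $n-1$ degrees of freedom. Rotating $\gamma$ to the first axis and regressing the first column of $W$ on the others gives the classical representation
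\[
\Gamma^{-1}\gamma=\frac{\gamma+\|\gamma\|_2\,\xi/\sqrt{U_2}}{U_1},\qquad U_1\sim\chi^2_{n-T},\quad U_2\sim\chi^2_{n-T+1},
\]
where $\xi$ is standard Gaussian in $\gamma^\perp$. By the Sherman--Morrison formula,
\[
b=\|y\|_2(\Gamma+\gamma\gamma^\top)^{-1}\gamma=\|y\|_2\,\frac{\gamma+\|\gamma\|_2\,\xi/\sqrt{U_2}}{U_1+\|\gamma\|_2^2}.
\]
Here $\gamma_1=\sqrt n+O_P(1)$ and $\|\gamma\|_2^2=\gamma_1^2+Q$. Since $T\log p\gg\sqrt n$,
\[
\beta_1^1=\frac{2n+O_P(\sqrt n)}{2n-T+Q+O_P(\sqrt n)}\le1-\frac{T\log p}{2n}.
\]

It remains to show that the algorithm stops. We have $\beta_1^1\to1$ and $\max_j|\xi_j|\le\sqrt{0.2\log p}$, so
\[
\min_{j\in A}|\beta_j^1|\ge\Big(\frac{\sqrt{1.7}-\sqrt{0.2}}{\sqrt2}-o(1)\Big)\rho\ge\frac\rho2 .
\]
The residual $y-X\beta^1$ has norm at most $\|\varepsilon\|_2$, because $1\in A$. Given $y$ and $g$, it is independent of $W_j$ for $j\notin A$. Treating its components along $y$ and orthogonal to $y$ separately gives
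\[
\max_{j\notin A}|d_j(\beta^1)|\le\frac{2\sqrt{\log p}\,\|\varepsilon\|_2}{n}\le2.1\rho .
\]
For $\tau\le1/5$ we have $2.1\tau\rho<\rho/2$. Hence $A^1=A^0$, and GSDAR returns $\beta^1$.
\end{proof}

\end{document}
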